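# The width gain from invariance when the first layer is optimized

Claude

*Autonomous unpublished manuscript*

## Abstract

Mei, Misiakiewicz and Montanari proved that averaging random features over a group of degeneracy $\alpha\le1$ saves a factor $d^\alpha$ in width. In their comparison the first layer is frozen. We let the fully connected competitor choose all of its weights and activations. Covariates are Gaussian in dimension $d$, targets are polynomials of fixed degree $\ell$, and width means the number of neurons needed for approximation to arbitrary accuracy.

The factor $d^\alpha$ survives for every group of degeneracy $\alpha>0$. If $\ell\ge3\lceil\alpha\rceil+3$ and $M\le d^{\ell-3\lceil\alpha\rceil-2}$, almost every invariant network with $M$ filters requires $\Omega(Md^\alpha)$ fully connected neurons. For translations and $\ell\ge4$, the width is $(1-o(1))Md$ whenever $M=o(d^{\ell-3})$. The exponent $\ell-3$ is optimal up to a term that vanishes as $\ell\to\infty$.

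For several non-commutative groups and all large $\ell$, a polynomial gain persists on the whole space of invariant polynomials. Up to a logarithm, it is at least $\sqrt d$ for rotations of spherical signals, and it reaches arbitrarily large powers of $d$ for affine groups. These last bounds also hold at constant error for Lipschitz approximation schemes.

## 1 Introduction

A two-layer convolutional network with $M$ filters and global average pooling can be unrolled into a fully connected network with $Md$ neurons, one for each translate of each filter. Can a much narrower fully connected network compute the same function?

Mei, Misiakiewicz and Montanari [MMM21] set out to quantify the advantage of such invariant architectures. They did so for random, untrained first layers. To fit an invariant polynomial of degree $\ell$, standard random features need about $d^\ell$ neurons, and invariant ones need about $d^{\ell-\alpha}$. A frozen layer cannot adapt to the symmetry, however, so this does not compare the two architectures themselves. We make that comparison here.

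Let $x\sim\mathsf N(0,I_d)$, and let $\mathcal G$ be a closed subgroup of $\mathcal O(d)$ with Haar probability measure $\pi$. Consider the classes

$$
\mathcal F^N_{\rm NN}=\Big\{\sum_{i=1}^N\sigma_i(\langle w_i,x\rangle)\Big\},\qquad
\mathcal F^N_{\rm inv}=\Big\{\sum_{i=1}^N\int\sigma_i(\langle w_i,gx\rangle)\,\pi(\mathrm dg)\Big\}.
$$

The $w_i$ are arbitrary unit vectors, and the $\sigma_i$ are arbitrary functions in Gaussian $L^2$. Biases, scales and output weights are absorbed in the $\sigma_i$, and no norm constraint is imposed.

We write $N_{\rm NN}(f)$ for the least $N$ such that $f$ lies in the $L^2$ closure of $\mathcal F^N_{\rm NN}$. We define $N_{\rm inv}(f)$ in the same way.

Let $V_k$ be the space of polynomials of degree $k$ orthogonal to all polynomials of lower degree, and let $V_k(\mathcal G)$ be its invariant subspace. Their dimensions are $B_k\asymp d^k$ and $D_k$.

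**Definition 1 (Degeneracy).** A sequence of groups $\mathcal G=\mathcal G_d$ has degeneracy $\alpha>0$ if $D_k/B_k\asymp d^{-\alpha}$ for every fixed integer $k\ge2\alpha$.

Every group of degeneracy $\alpha$ on the sphere, in the sense of [MMM21], satisfies this definition. Indeed, $V_k$ is isomorphic to the sum of the spherical harmonics of degrees $k,k-2,\dots$, and degrees below $\alpha$ contribute only $O(d^\alpha)=O(d^{k-\alpha})$ invariants.

Our results are as follows.

**Gain for a given number of filters.** For every group of degeneracy $\alpha$ and every $\ell\ge3\lceil\alpha\rceil+3$, almost every degree-$\ell$ invariant network with $M\le d^{\ell-3\lceil\alpha\rceil-2}$ filters needs $\Omega(Md^\alpha)$ fully connected neurons (Theorem 1). For comparison, about $d^{\ell-1-\alpha}$ filters represent all of $V_\ell(\mathcal G)$.

**The transition for translations.** For $\ell\ge4$ and almost every target, unrolling is asymptotically optimal when $M\ll d^{\ell-3}$. Beyond that point the width stays between the orders $d^{\ell-2}$ and $d^{\ell-2+\gamma_\ell}$, where $\gamma_\ell=O(\log\ell/\sqrt\ell)$ (Theorem 2).

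**Gain for all invariant polynomials.** Suppose a group of degeneracy $\alpha$ has $t_{2j}$ linearly independent invariant tensors of order $2j$. For large $\ell$, the gain on all of $V_\ell(\mathcal G)$ is at least of order $d^j/(t_{2j}\log d)$ (Theorem 3). Commutative groups have $t_{2j}\ge d^j$, so this bound is informative only for non-commutative groups.

| Symmetry | $\alpha$ | Invariant network | Fully connected network |
|---|---|---|---|
| Translations | $1$ | $d^{\ell-2}$ | between $d^{\ell-2}$ and $d^{\ell-2+\gamma_\ell}$ |
| Rotations of spherical signals | $3/2$ | $d^{\ell-5/2}$ | at least $d^{\ell-2}$ |
| Translations and dilations of $\mathbb F_p$ | $2$ | $d^{\ell-3}$ | between $d^{\ell-2}$ and $d^{\ell-2+\gamma_\ell}$ |

*Table 1: Width needed to approximate every element of $V_\ell(\mathcal G)$ arbitrarily well, for $\ell\ge6$, up to constant and logarithmic factors.*

All our lower bounds on $N_{\rm NN}$ come from one observation. Suppose every member of a family of targets has width at most $N$. Differentiate once in the parameters of the family, and then any fixed number of times in $x$. The resulting polynomials span at most $Nd$ dimensions. For an invariant family, the derivatives in $x$ undo the pooling and expose the individual transformed filters, so this span is large.

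Theorems 1–3 concern arbitrary accuracy. Below the stated width the approximation error is positive, but we do not bound it from below uniformly in $d$. Theorem 4 gives such a bound for Lipschitz schemes. We make no claims about training algorithms or sample size.

### 1.1 Related literature

**Invariant function estimation.** The gain for kernel methods was studied further in [BVB21, TJ23]. Separations between convolutional and fully connected networks are known in sample size [LZA21] and in computation [MS21]. A recent paper [WPDK26] proves a sample size separation under feature learning. Petersen and Voigtlaender [PV20] relate approximation by convolutional networks to approximation of one output coordinate by fully connected networks. These works do not determine the width needed to replace pooling.

**Networks and tensor rank.** On $V_\ell$, the quantity $N_{\rm NN}$ is the real symmetric border rank. Cohen, Sharir and Shashua [CSS16] used tensor rank to separate architectures for almost every choice of weights, and our statements have the same form. Ranks are well understood for unconstrained generic weights [AH95, COV17]. Weights that form group orbits are a null set to which that theory does not apply. To our knowledge, the bounds previously available for such weights come from flattenings and parameter counting (Section 5).

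**Techniques.** Our main lemma combines Terracini's description of tangent spaces [Ter11] with the method of partial derivatives [NW97]. Proving that a parametrized family escapes a model class is the viewpoint of Raz's elusive functions [Raz10]. The upper bound in Theorem 2 adapts ideas from multiparty communication [Amb96, PRS97, BGKL03].

## 2 Examples

Put $\chi(g)=\operatorname{tr}g$ and $t_k=\int|\chi|^k\,\mathrm d\pi$. If $k$ is even or $\chi\ge0$, then $t_k$ is the dimension of the invariant subspace of $(\mathbb R^d)^{\otimes k}$.

If $\chi\ge0$, every term in the cycle expansion of the character of $V_k$ is nonnegative. Hence $t_k/k!\le D_k\le t_k$, which gives the degeneracy in the three examples below.

**Example 1 (Translations).** Let $\mathcal G$ be an abelian group of order $d$, acting by translation on signals indexed by $\mathcal G$. This covers periodic images of any dimension. Here $t_k=d^{k-1}$ and $\alpha=1$.

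**Example 2 (Spherical signals).** Let $\mathrm{SO}(3)$ act on spherical harmonics of degree less than $b$, so that $d=b^2$. A rotation by angle $\theta$ has $\chi=\sin^2(b\theta/2)/\sin^2(\theta/2)$, and the density of $\theta$ is proportional to $\sin^2(\theta/2)$. Splitting the integral at $\theta=1/b$ gives $t_k\asymp b^{2k-3}$ for $k\ge2$. Thus $\alpha=3/2$. The representation is a sum of $b$ distinct irreducibles, so $t_2=\sqrt d$.

**Example 3 (Affine transformations).** Fix $r$ and let $p$ be a growing prime. The affine group of $\mathbb F_p^r$ permutes $d=p^r$ pixels. The orbit of a $k$-tuple of pixels is determined by the linear relations among its $k-1$ differences. So $t_k$ is the number of subspaces of $\mathbb F_p^{k-1}$ of codimension at most $r$. It follows that

$$t_k\asymp d^{k-r-1}\quad(k\ge2r+1),\qquad t_{2j}=O(p^{j(j-1)}).$$

In particular $\alpha=r+1$.

## 3 Invariant networks with $M$ filters

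Let $h_\ell$ be the normalized Hermite polynomial of degree $\ell$. We consider the targets

$$
f_{a,W}(x)=\sum_{i=1}^Ma_i\int h_\ell(\langle w_i,gx\rangle)\,\pi(\mathrm dg),\qquad (a,W)\in\mathbb R^M\times(\mathbb S^{d-1})^M .
$$

They satisfy $N_{\rm inv}(f_{a,W})\le M$. Throughout, the constants $c,C>0$ may depend on $\ell$, on $\alpha$ and on the constants in Definition 1, but not on $d$ or $M$.

**Theorem 1 (General groups).** Let $\mathcal G$ have degeneracy $\alpha$, and let $\ell\ge3\lceil\alpha\rceil+3$. For every $M$ and almost every $(a,W)$,

$$N_{\rm NN}(f_{a,W})\ge c\,\min\big(Md^\alpha,\ d^{\ell-2\lceil\alpha\rceil-2}\big).$$

The order $Md^\alpha$ is attained in all three examples. In Examples 1 and 3 the group has $O(d^\alpha)$ elements. In Example 2 the matrix coefficients of $V_\ell$ span $O(b^3)$ dimensions, so Carathéodory's theorem replaces the integral by a sum of $O(d^{3/2})$ terms.

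**Theorem 2 (Translations).** Let $\mathcal G$ be as in Example 1, and let $\ell\ge4$.

(a) For almost every $(a,W)$,

$$Md\Big(1-\frac{\ell!\,(M-1)}{2d^{\ell-3}}\Big)\le N_{\rm NN}(f_{a,W})\le Md,$$

and also $N_{\rm NN}(f_{a,W})\ge\frac12\min(Md,\ d^{\ell-2}/\ell!)$.

(b) If $M\le d^{\ell-6}/\ell!$, then $N_{\rm NN}(f_{a,W})=Md$ for almost every $(a,W)$.

(c) Every $f\in V_\ell(\mathcal G)$ satisfies $N_{\rm NN}(f)\le Cd^{\ell-2+\gamma_\ell}$, where $\gamma_\ell=C_0\log\ell/\sqrt\ell$ and $C_0$ is an absolute constant.

Part (c) serves to show that the range in part (a) is nearly optimal for large $\ell$. The full factor $d$ cannot persist when $M\gg d^{\ell-3+\gamma_\ell}$.

**Remark 3.1.** Orthogonal projection onto $V_\ell$ maps $\mathcal F^N_{\rm NN}$ into itself. The lower bounds therefore hold for any target activation whose $\ell$-th Hermite coefficient is nonzero. They hold even if the competitor is only asked to reproduce the degree-$\ell$ component.

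## 4 General invariant polynomials

Let $N_{\rm NN}(\ell)$ and $N_{\rm inv}(\ell)$ be the maxima of the two widths over $V_\ell(\mathcal G)$. For $1\le j\le\ell-1$, define

$$N_*(j)=\frac{D_\ell^2}{d\;t_{2j}\;t_{\ell-j}}.$$

**Theorem 3 (Gain on the whole invariant space).**

(a) For every closed $\mathcal G\subseteq\mathcal O(d)$ and $1\le j\le\ell-1$, almost every $f\in V_\ell(\mathcal G)$ has $N_{\rm NN}(f)\ge N_*(j)$.

(b) If $\mathcal G$ has degeneracy $\alpha$ and $\ell\ge2\lceil\alpha\rceil+\max(2,j)$, then

$$
c\,d^{\ell-1-\alpha}\le N_{\rm inv}(\ell)\le C\,d^{\ell-1-\alpha}\log d,\qquad
N_{\rm NN}(\ell)\ge N_*(j)\ge c\,d^{\ell-1-\alpha}\,\frac{d^j}{t_{2j}} .
$$

In Example 2, the choice $j=1$ gives $d^j/t_{2j}=\sqrt d$. In Example 3 with $r$ odd, the choice $j=(r+1)/2$ gives

$$d^j/t_{2j}\ge c\,d^{(r+1)^2/(4r)}\ge c\,d^{\alpha/4}.$$

These exponents do not decay with $\ell$.

For $r=1$ the group contains the translations, so Theorem 2(c) applies. The gain is then between $cd/\log d$ and $Cd^{1+\gamma_\ell}$. At large degree, a fully connected network obtains almost all the benefit of the translations and almost none of the benefit of the dilations.

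The same threshold governs approximation at constant error, provided the network depends stably on its target. Stability requirements of this kind appear in [CDPW22]. Ours constrains only the function computed, not the weights.

**Theorem 4 (Stable approximation).** Let $\mathcal G\subseteq\mathcal O(d)$ be closed, with $D_\ell\ge1$, and let $1\le j\le\ell-1$. Let $\Psi$ map $V_\ell(\mathcal G)$ into the closure of $\mathcal F^N_{\rm NN}$ and be $L$-Lipschitz for the $L^2$ norm. If $f$ is a standard Gaussian element of $V_\ell(\mathcal G)$, then

$$\mathbb E\|f-\Psi(f)\|_{L^2}^2\ge\Big(1-2L\big(N/N_*(j)\big)^{1/4}\Big)\,\mathbb E\|f\|_{L^2}^2 .$$

For bounded $L$ and $N=o(N_*(j))$, such a scheme is asymptotically no better than the zero function.

## 5 Comparison with other lower bound methods

**Parameter counting.** A network with $M$ filters has about $Md$ parameters, as does a fully connected network with $M$ neurons. Comparing the two counts gives at best $N_{\rm NN}\gtrsim M$, which shows no gain.

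**Flattenings.** One can instead map the target linearly to a matrix and compute its rank. No argument of this type certifies a width above $O(d^{\lfloor\ell/2\rfloor})$ [EGOW18]. Theorem 2 reaches $d^{\ell-2}$, which is beyond this barrier for every $\ell\ge5$. This is possible because we flatten the tangent space of a family, rather than a single target.

The price is that the conclusion holds only almost everywhere and carries no error estimate. We do not know whether Theorems 1–3 hold at constant relative error without a stability assumption.

## Appendix A: The linearization lemma

### A.1 Notation

The correspondence $h_k(\langle w,x\rangle)\leftrightarrow w^{\otimes k}$, for unit $w$, identifies $V_k$ isometrically and equivariantly with the real symmetric tensors of order $k$. Let $S_k\subseteq(\mathbb C^d)^{\otimes k}$ be the space of complex symmetric tensors, with its Hermitian inner product. We write $g$ also for $g^{\otimes k}$, and $\Pi=\int g\,\mathrm d\pi$ for the orthogonal projection onto invariants.

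Let $X_N\subseteq S_\ell$ be the Zariski closure of $\{\sum_{i\le N}v_i^{\otimes\ell}:v_i\in\mathbb C^d\}$. The projection of $\sigma(\langle w,x\rangle)$ onto $V_\ell$ is a multiple of $w^{\otimes\ell}$. Hence the degree-$\ell$ component of any function in the closure of $\mathcal F^N_{\rm NN}$ lies in $X_N$.

For a subspace $U\subseteq S_\ell$, let $\partial^jU\subseteq S_{\ell-j}$ be the span of all contractions of elements of $U$ in $j$ slots. If tensors are viewed as homogeneous forms, this is the span of their partial derivatives of order $j$. Finally, put

$$J^{(k)}_wv=\operatorname{Sym}(w^{\otimes(k-1)}\otimes v),\qquad \mathcal T_w=\operatorname{range}(\Pi J^{(\ell)}_w).$$

### A.2 Tangent spaces of families of narrow networks

We use the standard curve selection fact behind the algebraic definition of border rank (see [BCS97, §20.6]). Let $\varphi$ be a polynomial map between affine spaces over an algebraically closed field $\mathbb K$. If $y$ lies in the Zariski closure of its image, there is a vector $v$ with entries in the Laurent series field $\mathbb K((\varepsilon))$ such that $\varphi(v)=y+O(\varepsilon)$.

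**Lemma 1.** Let $Z\subseteq X_N$ be an irreducible subvariety, and let $U$ be its tangent space at a smooth point of $Z$. Then $\dim\partial^jU\le Nd$ for $0\le j\le\ell-1$.

The variety $Z$ may lie entirely in the singular locus of $X_N$.

*Proof.* View tensors as forms in $x$. Let $\mathbb K$ be the algebraic closure of the function field $\mathbb C(Z)$. Let $f$ be the generic point of $Z$, that is, the form whose coefficients are the coordinate functions on $Z$.

The form $f$ satisfies the equations of $X_N$, and the same equations define the closure of the sums of $N$ powers over $\mathbb K$. So there are linear forms $v_1,\dots,v_N$ over $\mathbb K((\varepsilon))$ with

$$\sum_{i\le N}v_i^\ell=f+O(\varepsilon).$$

Choose a transcendence basis $\theta_1,\dots,\theta_n$ of $\mathbb C(Z)$. The derivations $\delta_a=\partial/\partial\theta_a$ extend to $\mathbb K$, since the characteristic is zero. They then extend coefficientwise to $\mathbb K((\varepsilon))$, where they preserve $O(\varepsilon)$. Thus

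$$\ell\sum_{i\le N}v_i^{\ell-1}\,\delta_av_i=\delta_af+O(\varepsilon).$$

Every $x$-derivative of order $j$ of the left side lies in the $\mathbb K((\varepsilon))$-span of the $Nd$ forms $v_i^{\ell-1-j}x_b$. Form the coefficient matrix of all these derivatives, for all $a$. Its minors of order $Nd+1$ vanish. Its entries have no pole in $\varepsilon$, so we may set $\varepsilon=0$. The derivatives of order $j$ of the forms $\delta_af$ therefore span at most $Nd$ dimensions over $\mathbb K$.

The $\delta_af$ are rational vector fields that span the tangent space on a dense open subset of $Z$. This proves the bound on that subset. It extends to all smooth points by continuity of the tangent space and lower semicontinuity of rank. ∎

**Lemma 2.** Fix $M$ and $N$. Either $N_{\rm NN}(f_{a,W})>N$ for almost every $(a,W)$, or

$$\dim\sum_{i\le M}\partial^j\mathcal T_{w_i}\le Nd\quad\text{for all }w_1,\dots,w_M\in\mathbb C^d\text{ and all }j\le\ell-1.\tag{1}$$

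*Proof.* The condition $\sum_ia_i\Pi w_i^{\otimes\ell}\in X_N$ is a system of polynomial equations. It is unchanged by the rescaling $(a_i,w_i)\mapsto(\lambda^{-\ell}a_i,\lambda w_i)$. So it either fails almost everywhere on $\mathbb R^M\times(\mathbb S^{d-1})^M$ or holds identically, also for complex parameters.

In the second case, let $Z\subseteq X_N$ be the closure of the image of $\Phi(W)=\sum_i\Pi w_i^{\otimes\ell}$. For generic $W$, the point $\Phi(W)$ is smooth on $Z$, and the tangent space there contains $\operatorname{range}\mathrm D\Phi(W)=\sum_i\mathcal T_{w_i}$. Lemma 1 gives (1) for generic $W$. Lower semicontinuity of rank gives it for all $W$. ∎

### A.3 Estimates for a random complex filter

For a unit vector $w\in\mathbb C^d$, let $Q^{(k)}_w$ be the orthogonal projection onto the range of $J^{(k)}_w$. It has rank $d$, and the singular values of $J^{(k)}_w$ are $1$ and $k^{-1/2}$. Expanding the symmetrization gives $\|J_u^{(k)*}J^{(k)}_w\|_{\rm op}\le|\langle u,w\rangle|^{k-2}$ for unit $u$ and $w$. Hence

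$$\|Q^{(k)}_uQ^{(k)}_w\|_{\rm op}\le k\,|\langle u,w\rangle|^{k-2}.\tag{2}$$

Now let $w$ be uniform on the complex unit sphere. The unitary group acts irreducibly on $S_k$, so on this space

$$\mathbb E\,(ww^*)^{\otimes k}=I/B_k,\qquad \mathbb E\,Q_w^{(k)}=(d/B_k)\,I.\tag{3}$$

By hypercontractivity on the sphere [Bec92] and Hölder's inequality, every polynomial $P$ in $(w,\bar w)$ satisfies

$$\|P\|_{L^4}\le C\|P\|_{L^1},\tag{4}$$

where $C$ depends only on the degree. The entries of $Q_w^{(k)}=kJ^{(k)}_wJ_w^{(k)*}-(k-1)(ww^*)^{\otimes k}$ are such polynomials.

**Lemma 3.** Let $\mathcal G$ have degeneracy $\alpha$. Put $s=2\lceil\alpha\rceil$ and $\kappa(w)=\int|\langle w,gw\rangle|^s\,\mathrm d\pi$. Then $\|\kappa\|_{L^4}\le Cd^{-\alpha}$, and $t_k\le Cd^{k-\alpha}$ for all $k\ge s$.

*Proof.* Since $s$ is even, every $z\in\mathbb C$ satisfies

$$|z|^s\le2\operatorname{Re}z^s+C|\operatorname{Im}z|^s .$$

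Indeed, if $|\operatorname{Im}z|\le|z|\sin(\frac{\pi}{3s})$, then $\operatorname{Re}z^s\ge|z|^s/2$. Otherwise the last term exceeds $3|z|^s$ for large $C$.

Take $z=\langle w,gw\rangle$. This is a $2$-Lipschitz function of $w$ with real mean $\chi(g)/d$. Concentration on the sphere gives $\mathbb E|\operatorname{Im}z|^s\le Cd^{-s/2}$. By (3), $\int\mathbb Ez^s\,\mathrm d\pi=D_s/B_s$. Thus $\mathbb E\kappa\le Cd^{-\alpha}$, and (4) proves the first claim.

For $k\ge s$, Jensen's inequality gives $|\chi(g)/d|^k\le\mathbb E|z|^s$. Integrating over $g$ proves the second claim. ∎

## Appendix B: Proof of Theorem 1

Put $j=s+1$ and $k=\ell-j$. The assumption on $\ell$ says that $2(k-2)\ge s$. By Lemma 2, it suffices to show that (1) implies $Nd\ge c\min(Md^{1+\alpha},d^k)$. We construct an operator whose range lies in the space in (1), with large trace and small Hilbert–Schmidt norm.

For a unit vector $u$, let $R_u:S_\ell\to S_k$ be contraction with $u^{\otimes j}$, that is, the adjoint of $z\mapsto\operatorname{Sym}(u^{\otimes j}\otimes z)$. For unit $w$, define an operator on $S_k$ by

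$$A_w=\int h\,R_w\Pi J^{(\ell)}_wJ^{(k)*}_w\,h^{-1}\,\pi(\mathrm dh).$$

Since $hR_w\Pi=R_{hw}\Pi$, the range of $A_w$ lies in $\partial^j\mathcal T_w$. Let $w$ be uniform on the complex unit sphere.

**Step 1: the trace.** We have $R_w^*J_w^{(k)}=J_w^{(\ell)}$. Therefore

$$\operatorname{tr}A_w=\operatorname{tr}\big(J_w^{(\ell)*}\Pi J_w^{(\ell)}\big)\ge\ell^{-1}\operatorname{tr}(\Pi Q_w^{(\ell)}).$$

By (3),

$$\mathbb E\operatorname{tr}A_w\ge\frac{dD_\ell}{\ell B_\ell}\ge c\,d^{1-\alpha}.\tag{5}$$

**Step 2: a bilinear bound.** For unit vectors $u$ and $y$,

$$R_uJ_y^{(\ell)}v=\tfrac j\ell\langle u,y\rangle^{j-1}\langle u,v\rangle\,y^{\otimes k}+\tfrac k\ell\langle u,y\rangle^{j}J_y^{(k)}v .$$

This vector lies in the range of $Q_y^{(k)}$ and has norm at most $|\langle u,y\rangle|^s\|v\|$.

Write $\Pi J_w^{(\ell)}=\int J^{(\ell)}_{gw}\,g\,\pi(\mathrm dg)$. Apply the preceding observation with $u=hw$, $y=gw$ and $v=gJ_w^{(k)*}h^{-1}z'$, noting that $\|v\|\le\|Q^{(k)}_{hw}z'\|$. For all $z,z'\in S_k$ this gives

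$$|\langle z,A_wz'\rangle|\le\iint|\langle hw,gw\rangle|^s\,\|Q^{(k)}_{gw}z\|\,\|Q^{(k)}_{hw}z'\|\,\pi(\mathrm dg)\pi(\mathrm dh).$$

The kernel $|\langle hw,gw\rangle|^s$ integrates to $\kappa(w)$ in either variable. Put $\bar Q_w=\int Q^{(k)}_{gw}\,\mathrm d\pi$. By Cauchy–Schwarz,

$$|\langle z,A_wz'\rangle|\le\kappa(w)\,\langle z,\bar Q_wz\rangle^{1/2}\langle z',\bar Q_wz'\rangle^{1/2}.\tag{6}$$

**Step 3: second moments.** By (6), $A_w=\bar Q_w^{1/2}K\bar Q_w^{1/2}$ for some $K$ with $\|K\|_{\rm op}\le\kappa(w)$. Hölder's inequality for Schatten norms gives $\|A_w\|_{\rm HS}\le\kappa(w)\|\bar Q_w\|_{\rm HS}$. By (2) and $2(k-2)\ge s$,

$$\|\bar Q_w\|_{\rm HS}^2=\int\operatorname{tr}\big(Q_w^{(k)}Q^{(k)}_{gw}\big)\,\mathrm d\pi\le k^2d\,\kappa(w).$$

Lemma 3 now yields

$$\mathbb E\|A_w\|_{\rm HS}^2\le Cd^{1-3\alpha}.\tag{7}$$

For unit $z$, the nonnegative polynomial $\langle z,\bar Q_wz\rangle$ has mean $d/B_k$. By (4), its $L^2$ norm is $O(d^{1-k})$. Taking expectations in (6) and using Lemma 3 gives $\|\mathbb EA_w\|_{\rm op}\le Cd^{1-k-\alpha}$. Since $B_k\le d^k$,

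$$\|\mathbb EA_w\|_{\rm HS}^2\le Cd^{2-k-2\alpha}.\tag{8}$$

**Step 4: conclusion.** Let $A=\sum_{i\le M}A_{w_i}$ with independent $w_i$. Under (1), $A$ has rank at most $Nd$, so $\operatorname{tr}A\le\sqrt{Nd}\,\|A\|_{\rm HS}$. By independence,

$$\mathbb E\|A\|_{\rm HS}^2\le M\,\mathbb E\|A_w\|_{\rm HS}^2+M^2\|\mathbb EA_w\|_{\rm HS}^2.$$

Combining (5), (7) and (8),

$$
Nd\ge\frac{(\mathbb E\operatorname{tr}A)^2}{\mathbb E\|A\|^2_{\rm HS}}
\ge\frac{c\,M^2d^{2-2\alpha}}{Md^{1-3\alpha}+M^2d^{2-k-2\alpha}}
\ge\frac c2\min(Md^{1+\alpha},d^k).
$$

Since $k-1=\ell-2\lceil\alpha\rceil-2$, this proves the theorem. ∎

## Appendix C: Proof of Theorem 2

Put $k=\ell-1\ge3$. Let $\Gamma$ be the character group of $\mathcal G$, written additively, and use the Fourier basis $(e_b)_{b\in\Gamma}$ of $\mathbb C^d$. Let $\Pi_\psi$ keep the entries of a tensor whose indices sum to $\psi$. Then $\Pi=\Pi_0$.

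Fixing the first index of $\Pi J_w^{(\ell)}v$ to be $b$ gives the tensor

$$\ell^{-1}\,\Pi_{-b}J_w^{(k)}(v_bw+kw_bv).$$

The map $v\mapsto v_bw+kw_bv$ has eigenvalues $kw_b$ and $\ell w_b$. So if no Fourier coordinate of $w$ vanishes,

$$\partial^1\mathcal T_w=\bigoplus_{\psi\in\Gamma}\operatorname{range}(\Pi_\psi J_w^{(k)})=\sum_{g\in\mathcal G}\operatorname{range}J^{(k)}_{gw}.\tag{9}$$

### C.1 Part (a)

The upper bound is unrolling. For the lower bound, fix $\psi$ and define a matrix $H$ as follows. Its rows are indexed by the tuples $\tau\in\Gamma^k$ with sum $\psi$, and $H_{\tau,b}$ is the number of occurrences of $b$ in $\tau$. Since $k\ge3$, any two coordinates of a uniform such tuple are independent and uniform. Hence

$$H^{\mathsf T}H=kd^{k-2}I+k(k-1)d^{k-3}\mathbf 1\mathbf 1^{\mathsf T}.$$

Thus $H$ has rank $d$. Its rows have norm at most $k$, so the projection $P$ onto its range has diagonal entries at most $k/d^{k-2}$.

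Let the Fourier coordinates of $w$ be independent and uniform on the unit circle. Let $\Lambda_w$ be the diagonal unitary matrix with entries $w_{\tau_1}\cdots w_{\tau_k}$. The $\psi$-summand in (9) is $E_w=\operatorname{range}(\Lambda_wH)$, and its projection is $P_w=\Lambda_wP\Lambda_w^*$.

The $(\tau,\tau')$ entry of $\mathbb EP_w$ vanishes unless $\tau'$ is a rearrangement of $\tau$. So $\mathbb EP_w$ is positive semidefinite and block diagonal, with blocks of size at most $k!$. Bounding each block by its trace gives

$$\|\mathbb EP_w\|_{\rm op}\le \ell!/d^{\ell-3}.$$

For a fixed subspace $Y$ with projection $P_Y$, it follows that

$$\mathbb E\dim(E_w\cap Y)\le\mathbb E\operatorname{tr}(P_wP_Y)\le\ell!\,\dim Y/d^{\ell-3}.$$

Add independent filters one at a time. Before the $i$-th is added, the span has dimension at most $(i-1)d$. Therefore

$$\mathbb E\dim\sum_{i\le M}E_{w_i}\ge Md\Big(1-\frac{\ell!(M-1)}{2d^{\ell-3}}\Big).$$

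Sum over the $d$ values of $\psi$ and apply Lemma 2. This gives the first lower bound. The second follows by using only the first $\min(M,\lceil d^{\ell-3}/\ell!\rceil)$ filters in (1).

### C.2 Part (b)

By Lemma 2 and (9), it suffices to find filters for which the $Md$ spaces $\operatorname{range}J^{(k)}_{gw_i}$ are linearly independent. By duality, this means that the gradient of a form of degree $k$ can be prescribed arbitrarily at the $Md$ points $gw_i$.

Suppose the first $i-1$ filters have been chosen. Since $(i-1)d^2<B_{k-3}$, some nonzero form $q$ of degree $k-3$ has zero gradient, and hence zero value, on their orbits. Choose $w_i$ with nonzero Fourier coordinates and with $q(gw_i)\ne0$ for all $g$.

The orbit of $w_i$ is a basis of $\mathbb C^d$. In the corresponding coordinates, the monomials $y_a^2y_b$ show that a cubic form $u$ can have arbitrary gradients on this orbit.

The form $qu$ has zero gradient on the earlier orbits. At a point $p$ of the new orbit, Euler's identity gives

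$$\nabla(qu)(p)=\big(q(p)I+\tfrac13\nabla q(p)\,p^{\mathsf T}\big)\nabla u(p).$$

The matrix has determinant $q(p)^d\,k/3\neq0$. So the gradients on the new orbit can be adjusted freely without changing the earlier ones. This completes the induction.

### C.3 Part (c)

We use the degree-splitting argument of [BGKL03], restricted to typical inputs in the spirit of [Amb96]. The passage from such communication protocols to tensor decompositions goes back to [PRS97].

An invariant tensor has the form

$$f=\sum_{\tau\in\Gamma^k}f_\tau\;e_{\tau_1}\otimes\cdots\otimes e_{\tau_k}\otimes e_{-\sum_a\tau_a}.$$

Write $\Gamma$ as a product of cyclic groups and take binary digits in each factor. This gives $n\le2\log_2d$ elements $\eta_r\in\Gamma$ and a map $\beta:\Gamma\to\{0,1\}^n$ with $b=\sum_r\beta_r(b)\eta_r$. For a shift $\omega\in\Gamma^k$, put $u_a=\beta(\tau_a+\omega_a)$ and $y=\sum_au_a$. The last factor of $f$ is then a function of $y$, namely $Z(y)=e_{\sum_a\omega_a-\sum_ry_r\eta_r}$.

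For fixed $\tau$ and uniform $\omega$, each $y_r$ is binomial with a mean $m_r$ that does not depend on $\tau$. List $\{0,\dots,k\}$ as $z_{r,0},\dots,z_{r,k}$ in order of distance from $m_r$. Let $\iota_r$ be the index of $y_r$ in this list. Then $\iota_r\le2|y_r-m_r|$, so $\mathbb E\iota_r\le\sqrt k$.

Call $\omega$ good for $\tau$ if $\sum_r\iota_r\le\Delta:=2n\sqrt k$. By Markov's inequality this has probability at least $1/2$. By a union bound, some set of $O(\log d)$ shifts contains a good shift for every $\tau$. Assign each $\tau$ to one good shift, and treat each shift separately.

Expand $Z$ on $\{0,\dots,k\}^n$ in the Newton basis $\prod_r\prod_{i<\nu_r}(y_r-z_{r,i})$. A basis element vanishes unless $\nu_r\le\iota_r$ for all $r$. Deleting the terms with $|\nu|>\Delta$ therefore gives a vector-valued polynomial $\tilde Z$ of degree at most $\Delta$ that agrees with $Z$ on the assigned tuples.

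Each monomial of $\tilde Z(u_1+\dots+u_k)$ has degree at most $h=\lfloor\Delta/k\rfloor$ in some block $u_a$. Hence

$$\tilde Z(u_1+\dots+u_k)=\sum_{a\le k}\ \sum_{|\nu|\le h}u_a^\nu\,Z_{a,\nu}\big((u_b)_{b\ne a}\big).$$

Substitute this into $f$, and fix $a$, $\nu$ and $(\tau_b)_{b\ne a}$. The remaining sum over $\tau_a$ affects only the $a$-th tensor factor, so it has rank at most one. Thus $f$ is a sum of at most $C(\log d)\binom{n+h}{h}d^{\ell-2}$ complex product tensors.

With $\lambda=k^{-1/2}$,

$$\binom{n+h}h\le\lambda^{-h}(1-\lambda)^{-n}\le d^{O(\log\ell/\sqrt\ell)},$$

where the implied constant is absolute. Finally, take real parts and symmetrize. By polarization, each product tensor becomes a linear combination of at most $4^\ell$ real $\ell$-th powers. The factor $\log d$ is absorbed by increasing $C_0$. ∎

## Appendix D: Proofs of Theorems 3 and 4

### D.1 Theorem 4 and Theorem 3(a)

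Put $k=\ell-j$ and $D=D_\ell$. We may assume $D\ge1$. Let $T_1,\dots,T_D$ be a real orthonormal basis of $V_\ell(\mathcal G)$. Reshape each $T_a$ as a $d^k\times d^j$ matrix, and place these side by side to form a matrix $F$.

The matrix $FF^{\mathsf T}$ is the partial trace, over $j$ slots, of the projection onto the invariant symmetric tensors. That projection is dominated by the projection $\int g^{\otimes\ell}\,\mathrm d\pi$ onto all invariant tensors. Hence

$$0\preceq FF^{\mathsf T}\preceq\int\chi(g)^j\,g^{\otimes k}\,\mathrm d\pi.$$

Using $|\chi(g)\chi(h)|^j\le\frac12(\chi(g)^{2j}+\chi(h)^{2j})$, we bound the Schatten $4$-norm of $F$:

$$\|F\|_4^4\le\iint\chi(g)^j\chi(h)^j\chi(gh)^k\,\pi(\mathrm dg)\pi(\mathrm dh)\le t_{2j}\,t_k.\tag{10}$$

Write $f=\sum_a\xi_aT_a$ with $\xi\sim\mathsf N(0,I_D)$. Let $S(\xi)\in X_N$ be the degree-$\ell$ component of $\Psi(f)$. The map $S$ is $L$-Lipschitz, so it is differentiable almost everywhere. Build a matrix $F'$ from the tensors $\partial S/\partial\xi_a$ in the same way as $F$. Then $\|F'\|_{\rm HS}\le L\sqrt D$.

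We claim that $\operatorname{rank}F'\le Nd$ almost everywhere. By induction on dimension, $X_N$ is a finite union of smooth loci of irreducible subvarieties. Almost every $\xi$ belongs to the preimage of one of these loci and is a Lebesgue density point of that preimage. If $S$ is differentiable at such a point, its partial derivatives are tangent to that locus. Lemma 1 proves the claim.

Gaussian integration by parts, Hölder's inequality and (10) now give

$$
\mathbb E\langle f,\Psi(f)\rangle=\mathbb E\langle F,F'\rangle
\le\|F\|_4\,\mathbb E\|F'\|_{4/3}
\le(t_{2j}t_k)^{1/4}(Nd)^{1/4}L\sqrt D
=LD\Big(\frac N{N_*(j)}\Big)^{1/4}.\tag{11}
$$

Since $\mathbb E\|f\|^2=D$, expanding the square proves Theorem 4.

For Theorem 3(a), the algebraic set $X_N\cap V_\ell(\mathcal G)$ is either null or all of $V_\ell(\mathcal G)$. The proof of (11) used only that $S$ is Lipschitz with values in $X_N$. In the second case it therefore applies to the identity map with $L=1$, and gives $N\ge N_*(j)$. ∎

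### D.2 Theorem 3(b)

Since $\ell-j\ge s$, Lemma 3 gives $t_{\ell-j}\le Cd^{\ell-j-\alpha}$. Together with $D_\ell\asymp d^{\ell-\alpha}$, this proves the bound on $N_*(j)$.

If $N_{\rm inv}(\ell)\le M$, the image of $\Phi(W)=\sum_{i\le M}\Pi w_i^{\otimes\ell}$ is Zariski dense in $\Pi S_\ell$. Hence $Md\ge D_\ell$, which is the lower bound on $N_{\rm inv}(\ell)$.

For the upper bound, let $Y\subseteq\Pi S_\ell$ have codimension $m$, and let $P$ project onto its orthogonal complement in $\Pi S_\ell$. Write $Q_w=Q_w^{(\ell)}$. Adding $\mathcal T_w$ to $Y$ reduces the codimension by $\operatorname{rank}(PQ_w)$.

By (2) and $\ell-2\ge s$,

$$\|Q_wPQ_w\|_{\rm op}\le\|Q_w\Pi Q_w\|_{\rm op}\le\int\|Q_wQ_{gw}\|_{\rm op}\,\mathrm d\pi\le\ell\,\kappa(w).$$

Therefore, by (3),

$$md/B_\ell=\mathbb E\operatorname{tr}(PQ_w)\le\ell\,\mathbb E\kappa\cdot\max_w\operatorname{rank}(PQ_w).$$

By Lemma 3, some filter reduces the codimension by at least $c\,m\,d^{1+\alpha-\ell}$. After $M\le Cd^{\ell-1-\alpha}\log d$ such steps, the codimension is zero.

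The differential of $\Phi$ is then onto $\Pi S_\ell$ at some complex point. A nonzero minor cannot vanish on all real points, so the differential is also onto at some real point. The real image of $\Phi$ thus contains an open subset of $V_\ell(\mathcal G)$. Taking differences and rescaling represents every element of $V_\ell(\mathcal G)$ with $2M$ filters. ∎
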